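# How Many Opponents Does It Take to Learn a Player-Agnostic Reward?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward recovered by multi-agent inverse reinforcement learning can explain the demonstrations and still produce poor play against a new opponent. Fu, Tacchetti, Perolat and Bachrach (2021) suggested addressing this by watching the same agent play against many opponents. We determine how many are needed, up to a constant factor in the exponent. We consider two-player Markov games with known dynamics, S states, horizon H, and A and B actions for the agent and the opponent. The learner chooses Markov opponents adaptively and sees an exactly optimal policy against each. It must return a reward whose best responses are ε-optimal against every Markov opponent. We prove that the worst-case number of opponents is

$$B^{\Theta(SH^3\epsilon^{-2}\log A)},$$

provided that ε ≤ 1/160, that H ≥ 2 and S ≥ 4H, and that A and B exceed a fixed polynomial in H, 1/ε and log(AB). For n × n normal-form games, under the same conditions on ε and n, the number is $n^{\Theta(\log n/\epsilon^2)}$. The lower bounds hold for randomized learners that are shown all optimal policies. The upper bound is deterministic and needs no observed payoffs and no identifiability assumption.

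## 1. Introduction

Inverse reinforcement learning (IRL) explains an agent's behavior by a reward function. In a game, the main advantage of a reward over a cloned policy is that it can be optimized again when the other players change. Fu et al. (2021) show that fitting a single equilibrium does not secure this advantage, and they call a reward *player-agnostic* if it remains valid against every opponent. They obtain such rewards by shrinking the reward class until it is identifiable. For general reward classes, they propose learning from one agent's play against a variety of opponents, and leave this to future work.

There are reasons to hope that a modest number of opponents would do. A tabular reward has only SAB parameters, and each best response places linear constraints on them. In the single-agent setting, an experimenter who designs the tasks needs only O(log(1/ε)) of them (Amin et al., 2017).

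We make two contributions, which together give the cost of the proposal. The first is a lower bound: the number of opponents is quasi-polynomial in normal-form games and exponential in the number of states in Markov games, even if the learner designs each opponent adaptively. In our Markov game, the only unknown part of the reward is a term that does not depend on the agent's own action. The second is an algorithm that matches these bounds up to a constant in the exponent. The lower bounds require both action sets to be large, in the sense of condition (5) below. The algorithm has no such requirement. Table 1 compares these results with earlier ones.

| Work | Setting | Goal | Queries |
|---|---|---|---|
| Amin et al. (2017) | MDP, designed tasks | Identify the reward | O(log(1/ε)) |
| Goldberg and Marmolejo-Cossío (2018) | Normal-form | Approximate best-response regions | Polynomial if min(A, B) is constant |
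| Bacchiocchi et al. (2024) | Normal-form | Best-response regions, optimal commitment | $\binom{A+B}{B}\cdot\mathrm{poly}$ |
| Theorems 4.1 and 5.1 | Normal-form | Player-agnostic reward | $B^{\Theta(\epsilon^{-2}\log A)}$ |
| Theorems 4.1 and 5.1 | Markov | Player-agnostic reward | $B^{\Theta(SH^3\epsilon^{-2}\log A)}$ |

Table 1: Learning from optimal responses to chosen tasks or opponents. The last two rows assume the hypotheses of Theorem 5.1.

After reviewing related work, we define the problem in Section 3. Section 4 presents the algorithm and Section 5 proves the lower bounds. Section 6 carries the lower bounds over to discounted games, equilibrium demonstrations and noisy demonstrators.

## 2. Related Work

**Repeated and interactive IRL.** Amin et al. (2017) learn a reward across tasks. When nature chooses the tasks, their ellipsoid method makes polynomially many mistakes, but it relies on nature to present the tasks on which it errs. Our learner must find those tasks itself. Kleine Buening et al. (2022) vary a partner's policy to learn a reward in cooperative games.

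**Identifiability in games.** Freihaut and Ramponi (2025) characterize the rewards that are consistent with one equilibrium. Bergerault et al. (2026) choose a leader's strategies to learn the reward of an entropy-regularized follower in normal-form games. Their guarantee concerns Stackelberg payoffs and follows a warm-up phase that is exponential in the inverse temperature. We mainly study exactly rational agents.

**Best-response queries.** Goldberg and Marmolejo-Cossío (2018) and Bacchiocchi et al. (2024) learn best-response regions with bounds that are polynomial when one action set has constant size. For learning an exactly optimal commitment, Peng et al. (2019) show that exponential dependence on one of the action counts is unavoidable. Hiding a small best-response region is a familiar device in that literature. We know of no earlier matching bounds for learning a reward that transfers to all opponents.

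**Sparse strategies.** Approximating a mixed strategy by O(ε⁻² log A) samples goes back to Althöfer (1994) and underlies the algorithm of Lipton et al. (2003). The closest relative of our normal-form lower bound is due to Daskalakis and Papadimitriou (2009). They hide a small support to prove an $n^{\Omega(\log n)}$ bound for *oblivious* equilibrium search. Our bound concerns a different task, allows adaptivity, and has the optimal dependence on ε.

We borrow several tools: cutting planes on rewards (Amin et al., 2017), barycentric spanners (Awerbuch & Kleinberg, 2004), and the total-variance argument behind cubic horizon bounds (Azar et al., 2013). Our output rule is in the spirit of the accuracy certificates of Nemirovski et al. (2010). The first step of Lemma 5.2 is an additive version, for biased bits, of known inclusions for random polytopes (Litvak et al., 2005).

## 3. Preliminaries

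### 3.1 Markov Games

The S states are partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. Play starts from a known distribution on $\mathcal S_1$. At state s, the agent picks a ∈ [A] and the opponent picks b ∈ [B], where A, B ≥ 2. The agent receives R(s,a,b), and the game moves to the next layer according to a known kernel $\mathcal T(s'|s,a,b)$. Play ends after layer H. Rewards lie in $[-1,1]^D$, where D = SAB. A normal-form game is the case S = H = 1.

An *opponent* is a Markov policy $y=(y_s)_s$, with each $y_s$ a distribution on [B]. We write R(π,y) for the expected total reward of an agent policy π, and $V_R^{\pi,y}(s)$ for its value from state s. Values are linear in the reward:

$$V_R^{\pi,y}(s)=\langle R,\mu(s,\pi,y)\rangle,\qquad \|\mu(s,\pi,y)\|_1\le H,$$

where μ is the occupancy measure.

Let Π be the set of $A^S$ deterministic policies. Let RL(R|y) ⊆ Π contain those that are optimal from every state against y, that is, those that choose an optimal action at each state. Let $Y_k$ be the set of opponents whose probabilities are all multiples of 1/k. We call these opponents *sparse*, and note that $|Y_k|\le B^{kS}$.

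### 3.2 Player-Agnostic Rewards

**Definition 3.1.** A reward $\hat R$ is *ε-player-agnostic* for $R^*$ if, for every opponent y, every maximizer π of $\hat R(\cdot,y)$ satisfies

$$R^*(\pi,y)\ge\max_{\pi'}R^*(\pi',y)-\epsilon.$$

It suffices to check $\pi\in RL(\hat R|y)$. Indeed, a maximizer uses only optimal actions at the states it reaches. Since no state is visited twice, its play is a mixture of the plays of policies in $RL(\hat R|y)$.

Definition 5.1 of Fu et al. instead asks that the optimal *values* of $\hat R$ and $R^*$ differ by less than ε against every opponent. We call this the *value form*. It cannot be learned from behavior alone over the full reward class, because adding a constant changes the values and leaves behavior unchanged. Definition 3.1 follows their transfer experiment in measuring the true payoff from optimizing the learned reward. We return to the value form in Section 6.

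In one *query*, the learner names an opponent y and receives some $\pi^E_y\in RL(R^*|y)$. A learner *succeeds* if, for every $R^*\in[-1,1]^D$ and every tie-breaking rule, its output is ε-player-agnostic with probability at least 2/3. We count queries in the worst case and do not restrict computation.

### 3.3 Standard Inequalities

- **Bernstein.** Take k i.i.d. variables with variance at most σ² that lie within c of their mean. Their average deviates by u or more in a given direction with probability at most $\exp(-ku^2/(2\sigma^2+2cu/3))$.
- **Hoeffding's maximal inequality.** Take A averages, each of k i.i.d. variables in [−c,c]. The expected largest absolute deviation from the mean is at most $c\sqrt{2\ln(2A)/k}$.
- **Grünbaum (1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction 1 − 1/e of its volume.

## 4. From Sparse Opponents to All Opponents

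A natural method is to query all of $Y_k$ and return any consistent reward. This fails. Let $R^*$ be the n × n identity matrix with an extra row of −1's, where n > 2k. Let $\hat R$ have 1/(2k) throughout the extra row instead. The two rewards have the same best responses on $Y_k$, but against the uniform opponent $\hat R$ chooses the extra row and loses more than 1.

In this example, the true payoff of the learned behavior jumps at the opponents where $\hat R$ is indifferent. Our algorithm therefore also tests the indifferences of each candidate reward. For a candidate $\hat R$, a state s and policies π, π′ ∈ Π, consider the compact set

$$Z=\{\mu(s,\pi,y)-\mu(s,\pi',y)\;:\;y\text{ such that }\pi,\pi'\in RL(\hat R|y)\}\subseteq\mathbb R^D.$$

Choose from Z a basis of its span with the largest absolute determinant. By Cramer's rule, every element of Z is a combination of these at most D vectors with coefficients in [−1,1]. The *test set* $Y(\hat R)$ consists of $Y_k$ together with one opponent realizing each chosen vector, over all (s,π,π′).

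The parameters are

$$k=\left\lceil\frac{512H^3\ln(16A)}{\epsilon^2}\right\rceil,\qquad \zeta=\frac{\epsilon}{100H},\qquad \eta=\frac{\zeta}{4HSD|\Pi|^2},$$

$$\Gamma=2HS|\Pi|\left(|Y_k|+SD|\Pi|^2\right),\qquad I=\lceil 4D\ln(10D\Gamma/\eta)\rceil.$$

**Algorithm 1** Reward learning with indifference tests

1. Query every opponent in $Y_k$ and store the answers. Set $\mathcal C=[-1,1]^D$.
2. For i = 1, …, I, as long as $\mathcal C$ has positive volume:
   - Let $\hat R_i$ be the centroid of $\mathcal C$. Query the opponents in $Y(\hat R_i)\setminus Y_k$.
   - Set $g_i=\sum_{y\in Y(\hat R_i)}\sum_{\pi\in RL(\hat R_i|y)}\sum_s\big[\mu(s,\pi_y^E,y)-\mu(s,\pi,y)\big]$.
   - Replace $\mathcal C$ by $\{R\in\mathcal C:\langle R,g_i\rangle\ge0\}$.
3. Using the final $\mathcal C$, return the $\hat R_i$ that minimizes $\max_{R\in\mathcal C}\langle R,g_i\rangle$.

### 4.1 Analysis

**Theorem 4.1.** *For every game of Section 3.1, every $R^*\in[-1,1]^D$ and every ε ∈ (0,1], Algorithm 1 returns an ε-player-agnostic reward. Its number of queries is at most*

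$$|Y_k|+ISD|\Pi|^2=B^{O(SH^3\epsilon^{-2}\log A)}.$$

The query count follows from the description of the algorithm, since H ≤ S and I is polynomial in S, A, B and 1/ε. For correctness, we first show that the output passes its own tests. All values in the rest of this section are under $R^*$ unless marked otherwise.

**Lemma 4.2.** *The output $\hat R$ has the following properties.*

*(a) If $y\in Y(\hat R)$, every $\pi\in RL(\hat R|y)$ is η-optimal against y from every state.*

*(b) For every opponent y and all $\pi,\pi'\in RL(\hat R|y)$, we have $\|V^{\pi,y}-V^{\pi',y}\|_\infty\le D\eta$.*

*Proof.* The number $\langle R^*,g_i\rangle$ is the sum of the nonnegative regrets that appear in (a) for the candidate $\hat R_i$. In particular, $R^*$ stays in $\mathcal C$. So (a) follows if the minimum in step 3 is at most η.

Suppose it is larger. Then for each completed round i, some point of the final $\mathcal C$ has inner product greater than η with $g_i$. The average $\bar R$ of these points satisfies $\langle\bar R,g_i\rangle>\eta/I$ for all i. Put r = η/(2IΓ). Since $\|g_i\|_1\le\Gamma$, the cube $(1-r)\bar R+r[-1,1]^D$ lies in $\mathcal C$. Hence $\mathcal C$ has volume at least $(2r)^D$, and all I rounds were completed.

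Each $g_i$ is nonzero, and $\langle\hat R_i,g_i\rangle\le0$ because the subtracted policies are optimal for $\hat R_i$. By Grünbaum's inequality, the final volume is at most $2^D(1-1/e)^I$. Comparing the two bounds and using ln x < x gives

$$0.45\,I\le D\ln\frac{2I\Gamma}{\eta}=D\ln\frac{I}{5D}+D\ln\frac{10D\Gamma}{\eta}<\frac I5+\frac I4,$$

a contradiction.

For (b), fix s, π and π′. By (a), each chosen basis vector z of Z satisfies $|\langle R^*,z\rangle|\le\eta$. Every element of Z combines at most D of them with coefficients in [−1,1]. □

Let $\hat\pi(y)\in RL(\hat R|y)$ choose the lowest-indexed optimal action at each state, and let $W(y)=V^{\hat\pi(y),y}$ be its true value. By Lemma 4.2(b), W is nearly continuous. The next lemma shows that this is enough to preserve W when y is made sparse. A union bound over Π would cost an extra factor of S in k, so we instead follow W along a line segment.

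**Lemma 4.3.** *For every opponent y and every $\pi^*\in\Pi$, there is $y'\in Y_k$ such that*

$$\|W(y')-W(y)\|_\infty\le\epsilon/4\qquad\text{and}\qquad\|V^{\pi^*,y'}-V^{\pi^*,y}\|_\infty\le\epsilon/4.$$

*Proof.* Given y′, write $\delta_s=y'_s-y_s$, $y^t=(1-t)y+ty'$ and $W_t=W(y^t)$ for t ∈ [0,1]. We give the argument for $W_t$. It applies equally to the curve $V^{\pi^*,y^t}$, whose policy never changes, and we choose y′ to work for both curves.

*Step 1: the jumps are small.* Each $V_{\hat R}^{\pi,y^t}(s)$ is a polynomial in t of degree at most H. The signs of the differences between these polynomials, at each s, determine $RL(\hat R|y^t)$. The roots of the nonzero differences therefore split [0,1] into at most $HS|\Pi|^2+1$ open intervals on which $\hat\pi(y^t)$ is constant.

By continuity, the policy used on an interval remains optimal for $\hat R$ at both endpoints. Lemma 4.2(b) then bounds the jump of $W_t$ at each end of each interval by Dη. So, for every choice of y′,

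$$W_t=W_0+\int_0^t\dot W_u\,du+\xi_t,\qquad\|\xi_t\|_\infty\le4HS|\Pi|^2D\eta=\zeta.\tag{1}$$

Define

$$\Lambda_h=\int_0^1\max_{s\in\mathcal S_h}|\dot W_t(s)|\,dt,\qquad\Lambda_{H+1}=0,\qquad\Lambda=\max_h\Lambda_h.$$

These are finite because $W_t$ is piecewise polynomial.

*Step 2: choosing y′.* Put $\theta=\sqrt{2\ln(16A)/k}\le\epsilon/(16H^{3/2})$. We choose y′ from the last layer to the first. When we reach $s\in\mathcal S_h$, the whole curve $W_t$ is already fixed on later layers. This fixes $\Lambda_{h+1}$ and the vectors

$$q_t^{s,a}(b)=R^*(s,a,b)+\sum_{s'}\mathcal T(s'|s,a,b)W_t(s')\in[-H,H],$$

where the sum is empty in layer H.

Let $y'_s$ be the empirical distribution of k independent samples from $y_s$. Write $\sigma_\nu(q)$ for the standard deviation of q(b) when b ∼ ν. By Bernstein's inequality, with probability at least 7/8,

$$|\delta_s\cdot q_0^{s,a}|\le\theta\,\sigma_{y_s}(q_0^{s,a})+H\theta^2\quad\text{for all }a.\tag{2}$$

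For almost every t, the entries of $\dot q_t^{s,a}$ are at most $\max_{s'\in\mathcal S_{h+1}}|\dot W_t(s')|$ in absolute value. Apply the maximal inequality for each t, integrate, and use Markov's inequality. With probability at least 2/3,

$$\int_0^1\max_a|\delta_s\cdot\dot q_t^{s,a}|\,dt\le3\theta\Lambda_{h+1}.\tag{3}$$

Since 2(1/8 + 1/3) < 1, some sample satisfies (2) and (3) for both curves. Fix it and continue to the next state.

*Step 3: a bound along the whole segment.* Combining (1)–(3) with $\|\delta_s\|_1\le2$ gives

$$|\delta_s\cdot q_t^{s,a}|\le\theta\,\sigma_{y_s}(q_0^{s,a})+H\theta^2+3\theta\Lambda+2\zeta.$$

By (1), $\sigma_{y_s}(q_0^{s,a})\le\sigma_{y_s}(q_t^{s,a})+\Lambda+\zeta$. Also, $y_s^t\ge(1-t)y_s$ coordinatewise, so $\sigma^2_{y^t_s}(q)\ge(1-t)\sigma^2_{y_s}(q)$ for every q. For t < 1 we obtain

$$|\delta_s\cdot q_t^{s,a}|\le\frac{\theta\,\sigma_{y_s^t}(q_t^{s,a})}{\sqrt{1-t}}+H\theta^2+4\theta\Lambda+3\zeta.\tag{4}$$

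*Step 4: total variance.* Fix t inside an interval on which the policy is π. Differentiating the Bellman equation $W_t(s)=y^t_s\cdot q_t^{s,\pi(s)}$ and unrolling it gives

$$\dot W_t(s)=E\Big[\sum_j\delta_{s_j}\cdot q_t^{s_j,\pi(s_j)}\Big],$$

where the trajectory $(s_j)$ starts at s and follows $(\pi,y^t)$.

Reveal the opponent's actions and the transitions one at a time. In the Doob martingale of the return, revealing $b_j$ produces the increment $q_t^{s_j,\pi(s_j)}(b_j)-W_t(s_j)$. The increments are orthogonal and the return lies in [−H,H], so

$$E\Big[\sum_j\sigma^2_{y^t_{s_j}}\big(q_t^{s_j,\pi(s_j)}\big)\Big]\le H^2.$$

By Cauchy–Schwarz, the expected sum of the standard deviations is at most $H^{3/2}$. We substitute (4) and integrate over t, using $\int_0^1(1-t)^{-1/2}dt=2$:

$$\Lambda\le2\theta H^{3/2}+H^2\theta^2+4H\theta\Lambda+3H\zeta\le\frac\epsilon8+\frac\epsilon{256}+\frac\Lambda4+\frac{3\epsilon}{100}.$$

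Hence Λ ≤ 0.22ε, and (1) gives $\|W_1-W_0\|_\infty\le\Lambda+\zeta\le\epsilon/4$. □

*Proof of Theorem 4.1.* Fix y, $\pi\in RL(\hat R|y)$ and $\pi^*\in RL(R^*|y)$, and take y′ from Lemma 4.3. By the two lemmas, at every state,

$$\begin{aligned}V^{\pi,y}&\ge W(y)-D\eta\;\ge\;W(y')-\epsilon/4-D\eta\\&\ge V^{\pi^*,y'}-\epsilon/4-(D+1)\eta\;\ge\;V^{\pi^*,y}-\epsilon/2-(D+1)\eta.\end{aligned}$$

Since (D+1)η ≤ ε/2, the policy π is ε-optimal. □

## 5. Limits on the Predictive Power of Demonstrations

Algorithm 1 begins by enumerating every sparse opponent. We now show that no adaptive strategy can improve its exponent by more than a constant factor.

**Theorem 5.1.** *There are absolute constants c, C > 0 with the following property. Let $K=H^3\epsilon^{-2}\ln A$, and suppose that*

$$0<\epsilon\le1/160,\qquad A\ge CK^6\ln^2B,\qquad B\ge CK^2.\tag{5}$$

*Suppose also that either (i) S = H = 1, or (ii) H ≥ 2 and S ≥ 4H. Then there is a game of these dimensions in which every successful learner needs at least $B^{cSK}$ queries. This holds even if each query reveals the entire set $RL(R^*|y)$.*

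For A = B = n with n large, condition (5) holds whenever ε ≤ 1/160 and $H^3/\epsilon^2\le n^{1/7}$.

### 5.1 Hiding a Set of Opponent Actions

Both constructions use a random matrix. An opponent who concentrates on a few of its columns can be exploited by a suitable row, and this gain masks a small hidden payoff on a set T of columns. To expose that payoff, the opponent must spread substantial mass over many elements of T.

For a matrix M and a distribution y on its columns, let $w(y)=\max_a(My)_a$. Let $u_T$ be the uniform distribution on T.

**Lemma 5.2.** *There is an absolute constant $C_0$ with the following property. Let 0 < 2α ≤ p ≤ 1/2, τ = α/100 and $\kappa=p\alpha^{-2}\ln A$. Suppose that $A\ge C_0\kappa^6\ln^2B$ and $B\ge C_0\kappa^2$. Then there are a matrix $M\in\{0,1\}^{A\times B}$ and a nonempty family $\mathcal F$ of subsets of [B] such that:*

*(a) w(y) ≥ p − τ for every y.*

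*(b) $w(u_T)\le p+\tau$ for every $T\in\mathcal F$.*

*(c) Say that y* finds *T if w(y) < p + αy(T) − 2τ. Each fixed y finds a uniformly random $T\in\mathcal F$ with probability at most $B^{-\kappa/16}$.*

*Proof.* We have κ ≥ 1/α and κ ≥ 8 ln A, so A, B and κ are all large when $C_0$ is large. Put m = ⌊κ/4⌋ and $d=\lceil6\cdot10^4\kappa\rceil\le B$. Draw the entries of M independently from Bernoulli(p).

*Step 1: every small set can be exploited.* Fix U ⊆ [B] of size m. For a row z, let φ(z) be the likelihood ratio of the product distribution that raises the mean of each coordinate in U to p + α. Then

$$E\phi^2=\Big(1+\frac{\alpha^2}{p(1-p)}\Big)^m\le e^{2m\alpha^2/p}\le\sqrt A.$$

Fix a column b and let $\psi(z)=z_b-p-\alpha1_U(b)+\tau$. Then |ψ| ≤ 1 and E[φψ] = τ.

Let $\tilde\phi=\min(\phi,2\sqrt A/\tau)$. Since $\phi-\tilde\phi\le\tau\phi^2/(2\sqrt A)$, the variable $\tilde\phi\psi$ has mean at least τ/2. It has variance at most $\sqrt A$ and lies within $4\sqrt A/\tau$ of its mean. Bernstein's inequality over the rows $M_a$ gives

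$$\Pr\Big[\sum_a\tilde\phi(M_a)\psi(M_a)\le0\Big]\le\exp(-3\sqrt A\,\tau^2/40).$$

There are at most $B^{m+1}$ pairs (U,b), and $\sqrt A\,\tau^2\ge10^{-4}\sqrt{C_0}\,\kappa\ln B$. For large $C_0$, all these sums are therefore positive with probability at least 3/4. In that event, mixing the rows with weights proportional to $\tilde\phi(M_a)$ earns at least $p+\alpha1_U(b)-\tau$ against each column b. Hence

$$w(y)\ge p+\alpha y(U)-\tau\qquad\text{for all }y\text{ and all }U\text{ with }|U|=m.\tag{6}$$

This implies (a).

*Step 2: most larger sets cannot be exploited.* Fix T of size d. By the multiplicative Chernoff bound,

$$\Pr[w(u_T)>p+\tau]\le A\exp(-d\tau^2/(3p))\le1/A.$$

By Markov's inequality, with probability at least 1 − 2/A, at least half of the sets of size d satisfy $w(u_T)\le p+\tau$. Fix a matrix M for which both this and (6) hold, and let $\mathcal F$ consist of those sets. This gives (b).

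*Step 3: T is hard to find.* Fix y and let G = {b : y(b) > 1/(100d)}, so that |G| ≤ 100d. Suppose |T ∩ G| ≤ m, and extend T ∩ G to a set U of size m. Then y(U) ≥ y(T) − 1/100, and (6) shows that y does not find T.

For T uniform among all sets of size d,

$$\Pr[|T\cap G|>m]\le\binom{100d}{m+1}\Big(\frac dB\Big)^{m+1}\le\Big(\frac{100e\,d^2}{(m+1)B}\Big)^{m+1}\le B^{-\kappa/8}.$$

The last step uses $100e\,d^2/(m+1)=O(\kappa)$, which is at most $\sqrt B$ for large $C_0$. Conditioning on $T\in\mathcal F$ at most doubles the probability, and $2B^{-\kappa/8}\le B^{-\kappa/16}$. □

We turn this into a query bound by the usual indistinguishability argument.

**Lemma 5.3.** *Let $R^0$ be a fixed reward and $R^T$ a random one, such that no output is ever acceptable for both. Suppose that, for each fixed query, the total variation distance between the answers under $R^0$ and $R^T$ has expectation at most q over T. Then a successful learner needs at least 1/(3q) queries.*

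*Proof.* Run a learner that makes at most Q queries on both rewards, with the same internal randomness. Couple the answers optimally for as long as the histories agree. The queries in the run on $R^0$ are independent of T, so the runs diverge with probability at most Qq. If they do not diverge, at most one of them succeeds. Hence 4/3 ≤ 1 + Qq. □

### 5.2 Normal-Form Games

*Proof of Theorem 5.1(i).* Apply Lemma 5.2 with A − 1 rows, p = 1/2 and α = 5ε. Here κ = ln(A−1)/(50ε²) = Θ(K), and (5) implies the hypotheses of the lemma. Both rewards consist of M and one more action $a_0$, with

$$R^0(a_0,b)=\tfrac12-\tfrac\alpha2,\qquad R^T(a_0,b)=\tfrac12-\tfrac\alpha2+\alpha1_T(b),$$

where T is uniform in $\mathcal F$.

Suppose y does not find T. By (a) and the definition of finding, $a_0$ earns at most w(y) − 0.48α under either reward. So the two rewards have the same best responses and the same optimal value against y. By (c), the answers differ with probability at most $B^{-\kappa/16}$.

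Against $u_T$, the best row of M earns within τ of 1/2. A strategy that plays $a_0$ with probability x therefore has regret at least 0.49αx under $R^0$, and at least 0.49α(1−x) under $R^T$. These add up to 2.45ε, so no reward is ε-player-agnostic for both. Lemma 5.3 gives a lower bound of $\frac13B^{\kappa/16}\ge B^{cK}$. □

### 5.3 Markov Games

Placing a copy of this game at every state would not make it much harder, because the learner could search each copy separately. We instead hide a cost that depends only on the state and the opponent's action. In our game this cost affects a single decision, at the initial state. That decision changes only if the opponent finds many of the hidden sets *at once*.

*Proof of Theorem 5.1(ii).* Set

$$L=\lfloor H/2\rfloor,\qquad p=\frac1{2L},\qquad\alpha=\frac{40\epsilon}{L^2},\qquad\lambda=\frac{\alpha L}4=\frac{10\epsilon}L.$$

Then 2α ≤ p and $\kappa=L^3\ln A/(3200\epsilon^2)=\Theta(K)$, so Lemma 5.2 supplies M and $\mathcal F$. Note that τL = λ/25. For 1 ≤ j ≤ L+1, define

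$$\ell_j^\circ=L(1-p/2)^{L+1-j}\in[L/2,L].$$

*The game.* Play starts at a root state with reward 0. Each of the layers 2, …, H contains three states called *won*, *lost* and *out*. Each of these leads to the state of the same name in the next layer, whatever the actions.

- *Won* pays 1 in layers L+2, …, 2L and 0 elsewhere.
- *Lost* pays 0.
- *Out* pays a total of $L-\ell_1^\circ-2.5\epsilon$, divided equally among its H − 1 layers.

For j = 1, …, L, layer j+1 also contains ⌊(S−3H)/L⌋ *decision states*, which form *stage j*. The total number S′ of decision states satisfies S′ ≥ S − 3H − L ≥ S/8. Any remaining states are unreachable states of the last layer with reward 0.

At the root, action 1 *enters*, leading to a uniformly random state of stage 1. Every other action leads to *out*. At a decision state s of stage j, the reward is

$$R^T(s,a,b)=\tfrac12M_{ab}-\lambda1_{T_s}(b).$$

The game then moves to *won* with probability $M_{ab}/2$. Otherwise it moves to a uniformly random state of stage j+1, or to *lost* if j = L. If H = 2, it simply ends.

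The sets $T_s$ are independent and uniform in $\mathcal F$. The reward $R^0$ is defined in the same way with every $T_s$ empty. All rewards lie in [−1,1], and the dynamics do not depend on T.

*Behavior after the root.* Fix y. Write the average optimal value of the states in stage j as $L-\ell_j$, with $\ell_{L+1}=L$. Moving to *won* is worth L − 1, so action a at a state s of stage j has value

$$L-\lambda y_s(T_s)-\big(1-\tfrac12(My_s)_a\big)\ell_{j+1}.$$

By backward induction, every $\ell_j$ is positive. The optimal actions at s are therefore exactly the maximizers of $(My_s)_a$, under both $R^0$ and $R^T$. So the answers to a query can differ only at the root.

*Behavior at the root.* Put $e_j=\ell_j-\ell_j^\circ$. Entering is better than leaving by exactly $2.5\epsilon-e_1$. For s in stage j, define

$$f_s=\lambda y_s(T_s)-\tfrac12\big(w(y_s)-p\big)\ell_{j+1}^\circ.$$

Let $\bar f_j$ and $\bar w_j$ be the averages of $f_s$ and $w(y_s)$ over stage j. The formula for the action values gives $e_j=\bar f_j+(1-\bar w_j/2)e_{j+1}$ with $e_{L+1}=0$. Thus

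$$e_1=\sum_{j=1}^L\bar f_j\prod_{i<j}(1-\bar w_i/2).\tag{7}$$

Each product lies in [0,1]. We use (7) in three cases.

1. *The reward is $R^0$.* Lemma 5.2(a) gives $f_s\le\tau L/2=\lambda/50$. So $e_1\le0.2\epsilon$ for every y, and entering is better by at least 2.3ε.

2. *The reward is $R^T$, and $y_s$ finds $T_s$ at no more than S′/10 states.* Where $y_s$ does not find $T_s$,
$$f_s\le\lambda y_s(T_s)-\tfrac14\alpha L\,y_s(T_s)+\tau L=\lambda/25.$$
Elsewhere, Lemma 5.2(a) gives $f_s\le\lambda+\lambda/25$. The stages have equal sizes, so $e_1\le L\lambda(1/25+1/10)=1.4\epsilon$. Entering is again strictly better.

3. *The reward is $R^T$, and $y_s=u_{T_s}$ at every decision state.* Lemma 5.2(b) gives $f_s\ge0.98\lambda$. It also shows that each product in (7) is at least $(1-p)^L\ge1/2$. So $e_1\ge4.9\epsilon$, and leaving is better by at least 2.4ε.

Against the opponent in case 3, a policy that enters with probability x has regret at least 2.3ε(1−x) under $R^0$ and at least 2.4εx under $R^T$. These add up to more than 2ε, so no reward is ε-player-agnostic for both.

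By cases 1 and 2, a fixed query distinguishes the rewards only if it finds more than S′/10 of the sets $T_s$. By independence and Lemma 5.2(c), this has probability at most

$$2^{S'}B^{-\kappa S'/160}\le B^{-\kappa S'/320}$$

when C is large. Lemma 5.3 gives a lower bound of $\frac13B^{\kappa S/2560}\ge B^{cSK}$. □

In both constructions the learner may be told the finite family containing the true reward. Both proofs also apply if the learner may output an arbitrary map from opponents to policies. In the regime of Theorem 5.1, learning a reward and directly predicting near-optimal responses therefore have the same exponent up to a constant factor.

## 6. Applications

The same games give bounds for several other formulations. Throughout this section we assume the hypotheses of Theorem 5.1.

### 6.1 Discounted Games

Fu et al. work with a discount factor γ. Suppose H = ⌊1/(1−γ)⌋ ≥ 2. In the game of Section 5.3, multiply the rewards of layer h by $\gamma^{H-h}$ and add an absorbing final state with reward 0. The discounted values in layer h are then $\gamma^{H-h}$ times the original values. Optimal policies are unchanged, and regrets from the root are multiplied by $\gamma^{H-1}\ge1/e$. The bound $B^{cSK}$ thus holds at accuracy ε/3 in discounted games with S + 1 states and stationary opponents.

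### 6.2 Equilibrium Demonstrations

Suppose a query specifies the opponent's *reward*, and the answer is an adversarially selected Markov perfect equilibrium. For each opponent reward, fix an equilibrium (π,y) of the game in which the agent has reward $R^0$. Whenever $RL(R^T|y)=RL(R^0|y)$, this pair is also an equilibrium under $R^T$, so it can be returned in both cases. Lemma 5.3 applies with the same q, and both parts of Theorem 5.1 continue to hold.

### 6.3 The Value Form

In normal-form games, suppose each query also reveals the agent's optimal payoff. Then the value form requires $B^{\Theta(\epsilon^{-2}\log A)}$ queries.

For the lower bound, use the rewards of Section 5.2. The revealed payoffs agree unless y finds T, while the optimal values against $u_T$ differ by at least 2.45ε.

For the upper bound, query $Y_k$ with k = O(ε⁻² log A), and return any $\hat R\in[-1,1]^D$ that reproduces the observed optimal payoffs. By the maximal inequality, each y has a $y'\in Y_k$ that changes the payoffs of all 2A rows of $\hat R$ and $R^*$ by less than ε/2. The two optimal values agree at y′, so they differ by less than ε at y.

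### 6.4 Maximum-Entropy Demonstrators

In normal-form games, suppose a query returns one action drawn with probability proportional to $\exp(\beta R^*(a,y))$. In Section 5.2, if y does not find T, then $a_0$ has probability at most $e^{-2.4\beta\epsilon}$ under either reward. Conditional on any other action being drawn, the two distributions coincide. Lemma 5.3 applies with $q=B^{-\kappa/16}+e^{-2.4\beta\epsilon}$, so a successful learner needs at least

$$\tfrac16\min\{B^{cK},\,e^{2\beta\epsilon}\}$$

samples. In particular, no sample bound can be polynomial in A, B, 1/ε and β together.

## 7. Conclusions and Future Work

Varying the opponent is enough to learn a player-agnostic reward over the full tabular class in finite-horizon games. Under the hypotheses of Theorem 5.1, the worst-case cost is $B^{\Theta(SH^3\epsilon^{-2}\log A)}$ opponents. A polynomial guarantee in this model therefore needs additional structure, such as the restricted auction utilities of Fu et al.

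Our results have several limitations. The upper bound is proved only for finite-horizon games with demonstrations of whole policies, so it remains open whether the discounted lower bound is tight. The lower bounds need large action sets, and we do not determine the exponent when (5) fails. Finally, Algorithm 1 chooses its indifference tests adaptively. We do not know whether a set of opponents of comparable size, fixed in advance, always suffices to produce a player-agnostic reward.

## References

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 339–355.

Amin, K., Jiang, N., & Singh, S. (2017). Repeated inverse reinforcement learning. In *Advances in Neural Information Processing Systems*.

Awerbuch, B., & Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *ACM Symposium on Theory of Computing*.

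Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3), 325–349.

Bacchiocchi, F., Bollini, M., Castiglioni, M., Marchesi, A., & Gatti, N. (2024). The sample complexity of Stackelberg games. arXiv:2405.06977.

Bergerault, A., Kone, C., & Ramponi, G. (2026). Learning rewards in strategic games. arXiv:2610.21912.

Daskalakis, C., & Papadimitriou, C. (2009). On oblivious PTAS's for Nash equilibrium. In *ACM Symposium on Theory of Computing*.

Freihaut, T., & Ramponi, G. (2025). On feasible rewards in multi-agent inverse reinforcement learning. In *Advances in Neural Information Processing Systems*.

Fu, J., Tacchetti, A., Perolat, J., & Bachrach, Y. (2021). Evaluating strategic structures in multi-agent inverse reinforcement learning. *Journal of Artificial Intelligence Research*, 71, 925–951.

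Goldberg, P. W., & Marmolejo-Cossío, F. J. (2018). Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10(4), 1257–1261.

Kleine Buening, T., George, A.-M., & Dimitrakakis, C. (2022). Interactive inverse reinforcement learning for cooperative games. In *International Conference on Machine Learning*.

Lipton, R. J., Markakis, E., & Mehta, A. (2003). Playing large games using simple strategies. In *ACM Conference on Electronic Commerce*.

Litvak, A. E., Pajor, A., Rudelson, M., & Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195(2), 491–523.

Nemirovski, A., Onn, S., & Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 52–78.

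Peng, B., Shen, W., Tang, P., & Zuo, S. (2019). Learning optimal strategies to commit to. In *AAAI Conference on Artificial Intelligence*.
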